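# Distribution-Free Conditional KRR: The Optimal Cost of Arbitrary Unpenalized Features and the Computational Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional kernel ridge regression (conditional KRR) adds $k$ unpenalized features to a kernel method. Its known guarantee depends on the sup-norms of the orthonormalized features. These norms are uncontrolled for eigenfunctions, for random features and for the features of a trained network. We determine what $k$ arbitrary features cost.

Assume only that $\mathbb E[Y^2\mid X]\le M^2$. From conditional KRR fits we build an estimator whose test error, with probability $1-\delta$, exceeds the best penalized approximation error by at most $CM^2(k+d_\lambda+\log(1/\delta))/N$. Here $N$ is the sample size, $d_\lambda$ is the effective dimension of the kernel and $C$ is an absolute constant. For the zero kernel this is the optimal bound for distribution-free linear regression, and it removes the logarithmic factor from the bound of Mourtada, Vaškevičius and Zhivotovskiy. For $k=0$ it gives the minimax rates of misspecified kernel regression, with high probability and with no embedding assumption.

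The running time is polynomial in $N$, $k$ and $1/\delta$. Under a standard hardness assumption on sparse noisy parities, no estimator that runs in time polynomial in $N$, $k$ and $\log(1/\delta)$ attains even a much weaker bound.

## 1. Introduction

Takhanov and Assylbekov (2026) study ridge regression in the native space of a kernel $K$ that is conditionally positive definite (CPD) with respect to $\mathcal F=\operatorname{span}(f_1,\dots,f_k)$. Functions in $\mathcal F$ carry no penalty. The central question is how much a learner pays for estimating the $\mathcal F$-component of the target instead of being given it. Their Theorem 4.2 bounds this *cost of conditioning*, with a leading term of order
$$k\max_j\|f_j\|_\infty^2\sqrt{\log(k/\delta)/N}.$$
The features must be orthonormal for the input distribution, the model must be well specified with Gaussian noise, and $N$ must exceed $k^2\max_j\|f_j\|_\infty^4$.

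The features one wants to inject are principal eigenfunctions, random features and hidden units of a network. After orthonormalization, none of them has a useful sup-norm bound in general. The same obstacle appears in ordinary KRR, where it is usually removed by an assumption on the eigenfunctions. We therefore ask for the cost of conditioning, measured in test error, when nothing is assumed about the features or the inputs. Plain conditional KRR cannot answer this question. For $K=0$ it is least squares, and no estimator with values in $\mathcal F$ has a nontrivial distribution-free guarantee (Shamir, 2015; Mourtada et al., 2022).

Section 2 fixes the setting. In Section 3 we introduce bagged conditional KRR and prove high-probability bounds for it when the labels and the comparison function are bounded, and in the well-specified Gaussian model (Theorem 3.1).

Section 4 contains the main result, Theorem 4.1. It allows heavy-tailed labels, unbounded features and kernels, and arbitrary misspecification. The $k$ features cost $CM^2k/N$, confidence costs $CM^2\log(1/\delta)/N$, and the two costs add. In Section 5 we show that this additivity is computationally hard to achieve when $\delta$ is very small (Theorem 5.2). Section 6 applies the main result to standard KRR, to hard thresholding, and to random and learned features. The three theorems are proved in the appendices.

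**Related work.** For $K=0$, the analysis of clipped least squares without assumptions on the inputs goes back to Györfi et al. (2002). Forster and Warmuth (2002) obtained excess risk $O(k/N)$ in expectation. Mourtada et al. (2022) showed that both estimators can nevertheless have excess risk of constant order with constant probability. They constructed an estimator with the bound $M^2(k\log(N/k)+\log(1/\delta))/N$, but without an efficient algorithm. As far as we know, this was the best high-probability bound in this setting. The bounds of van der Hoeven et al. (2023), obtained through online learning, involve norm bounds on the features and the coefficients.

For kernels, the optimal rates in the well-specified case are due to Caponnetto and De Vito (2007). For rough targets, high-probability results require bounded eigenfunctions, an embedding into $L_\infty$, or additional unlabeled data (Steinwart et al., 2009; Mendelson and Neeman, 2010; Caponnetto and Yao, 2010; Fischer and Steinwart, 2020). See Li et al. (2024) for a survey. Jun et al. (2019) avoid such conditions in expectation, for bounded labels. Bing and Wang (2026) prove oracle inequalities for KRR with a linear component.

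Several of our tools come from earlier work. Giving the test point the label zero is due to Vovk (2001) and Azoury and Warmuth (2001). In realizable problems, Larsen (2023) proved that bagging is optimal, and Aden-Ali et al. (2023) converted leave-one-out bounds into high-probability bounds. Negative quadratic terms are used as in Liang et al. (2015). Our selection step combines the aggregation ideas of Audibert (2007) and Lecué and Mendelson (2009) with the median of means, as do Mourtada et al. (2022). Step 2 of Lemma B.1 is a stability argument from robust mean estimation (Diakonikolas et al., 2020; Lugosi and Mendelson, 2021). The polynomial encoding of parities in Appendix C is from Daniely (2016).

## 2. The native space and the effective dimension

Let $(X_i,Y_i)_{i\le N}$ be independent copies of a pair $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space. Let $P$ be the law of $X$, let $\|\cdot\|_P$ be the $L_2(P)$ norm, and put $m(x)=\mathbb E[Y\mid X=x]$. The test risk of a predictor $f$ equals $\|f-m\|_P^2$ plus a constant that does not depend on $f$.

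Let $\mathcal F$ be the span of $k\ge0$ arbitrary measurable functions. Let $K$ be a measurable positive definite kernel, possibly zero, with separable reproducing kernel Hilbert space $\mathcal H_K$ and with $\mathbb EK(X,X)<\infty$. The native space is $\mathcal H=\mathcal F+\mathcal H_K$, with the seminorm
$$\|f\|_{\mathcal H}=\min\{\|g\|_{\mathcal H_K}: f-g\in\mathcal F\}.$$
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator of $K$ on $L_2(P)$. For a ridge $\lambda>0$ define
$$d_\lambda=\sum_j\min\{1,\lambda_j/\lambda\},\qquad 
\mathcal A(\lambda)=\inf_{f\in\mathcal H}\big\{\|f-m\|_P^2+\lambda\|f\|_{\mathcal H}^2\big\}.$$
The number $d_\lambda$ is within a factor of two of the usual effective dimension $\sum_j\lambda_j/(\lambda_j+\lambda)$. The number $\mathcal A(\lambda)$ is the penalized approximation error of a KRR learner who is given the best possible $\mathcal F$-component for free.

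**Remark 2.1.** This setting contains the CPD kernels of Takhanov and Assylbekov (2026). By their Theorems 2.1 and 3.1, the native space of such a kernel has the above form, with the residual kernel $K_P$ in place of $K$. Our estimators depend only on the seminorm. They can therefore be computed from the CPD kernel without knowing $P$, while $d_\lambda$ is computed from the spectrum of $K_P$.

Throughout, $C$ denotes absolute constants that may change from line to line, and $\delta\in(0,1/2]$. We write $[u]$ for the projection of $u\in\mathbb R$ onto $[-M,M]$. The level $M$ is known to the learner.

## 3. Bagged conditional KRR

Let $S$ index $n$ points $X_i$ with labels $y_i$, and put $\rho=n\lambda$. To predict at $x$, append the pair $(x,0)$ and run conditional KRR:
$$p_S(x)=g(x),\qquad g\in\arg\min_{g\in\mathcal H}\ \sum_{i\in S}(g(X_i)-y_i)^2+g(x)^2+\rho\|g\|_{\mathcal H}^2 .$$
The value $p_S(x)$ is unique, even if the feature matrix is rank deficient, and it is linear in the labels.

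A *pool* is a set of $2n$ labeled points. The *bagged predictor* of a pool is
$$\bar f(x)=\frac1{n^2}\sum_{b=1}^{n^2}[p_{S_b}(x)],\tag{1}$$
where the $S_b$ are independent uniformly random $n$-subsets of the pool. It does not depend on $\delta$, and it can be evaluated in time polynomial in $n$ and $k$.

**Theorem 3.1.** *Let $N\ge2$ and $n=\lfloor N/2\rfloor$, and let $\bar f$ be the bagged predictor of the first $2n$ observations.*

*(a) If $|Y|\le M$, then for each bounded $f\in\mathcal H$, with probability at least $1-\delta$,*
$$\|\bar f-m\|_P^2\le\|f-m\|_P^2+\lambda\|f\|_{\mathcal H}^2+C\,\frac{M^2(k+d_\lambda)+(M^2+\|f\|_\infty^2)\log(1/\delta)}N .$$

*(b) If $Y=m(X)+\sigma\varepsilon$ with independent standard Gaussian $\varepsilon$, $m\in\mathcal H$ and $|m|\le M$, then with probability at least $1-\delta$,*
$$\|\bar f-m\|_P^2\le C\lambda\|m\|_{\mathcal H}^2+C(M^2+\sigma^2)\,\frac{k+d_\lambda+\log(1/\delta)}N .$$

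**Remark 3.2.** Averaged over all subsets, the error on the held-out half is an average of leave-one-out errors, and these obey a deterministic inequality. For each fixed subset, the held-out half is an independent test set. Jensen's inequality lets us use both facts at once. No uniform convergence over $\mathcal F$ is needed, which is why no logarithm of $N$ appears.

## 4. The distribution-free cost of conditioning

Two difficulties remain in general. The best approximation of $m$ in $\mathcal H$ may be heavy-tailed even though $m$ is bounded, and the labels may be heavy-tailed too. We show that each difficulty can be repaired by a modification of the sample that a random guess finds with probability $\delta^{O(1)}$. Choosing among $\delta^{-O(1)}$ guesses then costs only $O(\log(1/\delta)/N)$.

Put $n=\lfloor N/5\rfloor$, $L=\log(10/\delta)$ and $J=\lceil e^{C_0L}\rceil$. Here $C_0$ is a large absolute constant, and $c_0>0$ below is a small one, chosen after $C_0$. If $L>c_0n$, set $\hat f=0$. Otherwise proceed as follows.

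1. Draw $J$ independent pools, each a uniformly random $2n$-subset of the first $4n$ observations.
2. For each pool draw $J$ independent label vectors
$$y_i=\eta_iY_i+M\gamma_i,$$
where the $\eta_i$ are uniform on $\{0,2\}$ and the $\gamma_i$ are standard Gaussian, all independent. Compute the bagged predictor (1) for each label vector.
3. Using $n$ further observations and the rule of Lemma B.2, select $\hat f$ among the midpoints of pairs of these $J^2$ candidates.

**Theorem 4.1.** *Suppose that $\mathbb E[Y^2\mid X]\le M^2$ almost surely. For all $\mathcal F$, $K$, $\lambda>0$, $N\geq 1$ and $\delta$, with probability at least $1-\delta$ over the sample and the randomization,*
$$\|\hat f-m\|_P^2\le\mathcal A(\lambda)+CM^2\,\frac{k+d_\lambda+\log(1/\delta)}N.\tag{2}$$
*Constructing and evaluating $\hat f$ takes $\operatorname{poly}(N,k,1/\delta)$ arithmetic operations, random draws, and evaluations of the kernel and the features.*

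*If Steps 1 and 2 are run for $Q$ triples $(\mathcal F,K,\lambda)$ and Step 3 is applied to all the candidates, then (2) holds for the best triple, with $\log(Q/\delta)$ in place of $\log(1/\delta)$.*

The coefficient of $\mathcal A(\lambda)$ is exactly one. For $K=0$ the theorem thus bounds the excess risk of linear regression with arbitrary covariates:
$$\mathbb E(\hat f(X)-Y)^2-\inf_{f\in\mathcal F}\mathbb E(f(X)-Y)^2\le CM^2\,\frac{k+\log(1/\delta)}N.\tag{3}$$
For $1\le k\le N$ and $\log(1/\delta)\le N$ this order is the best possible. The classical hypercube and two-point lower bounds match it already when $X$ takes $k$ values and $Y=\pm M$.

## 5. The computational price of confidence

A weaker bound is available in time polynomial in $N$, $k$ and $\log(1/\delta)$. Split half of the sample into $\lceil L\rceil$ blocks, apply Theorem 4.1 to each block with failure probability $1/e$, and apply Lemma B.2 on the other half. The remainder is then
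$$CM^2\,\frac{(k+d_\lambda+1)\log(1/\delta)}N .$$
For estimating a mean in $\mathbb R^k$, the product of dimension and confidence can be replaced by their sum in polynomial time (Hopkins, 2020). We show that for regression it cannot, under the following assumption.

A *noisy $q$-parity sample* with secret $s\in\{\pm1\}^v$ is a pair $(I,\,e\prod_{j\in I}s_j)$. Here $I$ is a uniformly random $q$-subset of $\{1,\dots,v\}$, and $e$ is an independent sign with $\mathbb P(e=-1)=1/4$.

**Assumption 5.1.** There are arbitrarily large constants $q$ with the following property. No randomized $\operatorname{poly}(v)$-time algorithm distinguishes, with advantage $1/2$ for all large $v$, between $\lfloor v^{q^{2/3}}\rfloor$ noisy $q$-parity samples with a uniformly random secret and the same number of samples with uniformly random labels.

This is a weak form of the sparse learning-parity-with-noise assumption (Alekhnovich, 2003; cf. Daniely, 2016). Known polynomial-time algorithms need about $v^{q/2}$ samples; see Kothari et al. (2017) for corresponding sum-of-squares lower bounds.

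**Theorem 5.2.** *Let Assumption 5.1 hold, and fix any $a,b,C_1>0$. Let $\mathcal F$ be the class of linear functions on $\mathbb R^k$. No randomized learner has both of the following properties.*

*(i) It constructs and evaluates its predictor in time polynomial in the input length and in $\log(1/\delta)$.*

*(ii) For all $k$, $N$, $\delta$ and every finitely supported distribution on $\mathbb Z^k\times\{\pm1\}$, with probability at least $1-\delta$,*
$$\|\hat f-m\|_P^2\le C_1\inf_{f\in\mathcal F}\|f-m\|_P^2+C_1\Big(\frac{k^a+\log(1/\delta)}N\Big)^b.\tag{4}$$

The labels in Theorem 5.2 are bounded. Comparison with Theorem 3.1(a) therefore locates the difficulty in the rare large values of the best linear predictor.

## 6. Applications of Theorem 4.1

Let $\phi_j$ be the orthonormal eigenfunctions of $K$ in $L_2(P)$. In Sections 6.1 and 6.2 we assume that $\mathbb E[Y^2\mid X]\le M^2$ and
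$$\lambda_j\le cj^{-1/p},\qquad m=\sum_j\theta_j\phi_j,\qquad\sum_j\theta_j^2\lambda_j^{-\beta}\le R^2,\tag{5}$$
where $0<p<1$ and $\beta>0$. Constants in $\lesssim$ depend only on $c,p,\beta,R,M$.

### 6.1. No unpenalized features: rough targets

Let $k=0$ and $\beta\le1$. Then $\mathcal A(\lambda)=\sum_j\theta_j^2\lambda/(\lambda_j+\lambda)\le R^2\lambda^\beta$ and $d_\lambda\lesssim\lambda^{-p}$. With $\lambda=N^{-1/(\beta+p)}$, Theorem 4.1 gives, with probability at least $1-\delta$,
$$\|\hat f-m\|_P^2\lesssim N^{-\beta/(\beta+p)}+\frac{\log(1/\delta)}N.\tag{6}$$
This is the minimax rate already for bounded functions in Sobolev balls.

For comparison, Fischer and Steinwart (2020) assume $\sup_x\sum_j\lambda_j^\alpha\phi_j(x)^2<\infty$. They obtain this rate for KRR when $\beta+p>\alpha$, and otherwise the rate $N^{-\beta/\alpha}$ up to logarithms. Bound (6) needs no such condition, and the kernel may be unbounded.

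### 6.2. $\mathcal F$-conditioning with principal eigenfunctions: hard thresholding

Let $\mathcal F=\operatorname{span}(\phi_1,\dots,\phi_k)$. The seminorm does not change if $K$ is replaced by its tail. Hence, with probability at least $1-\delta$,
$$\|\hat f-m\|_P^2\le\sum_{j>k}\frac{\lambda\theta_j^2}{\lambda_j+\lambda}+\frac{CM^2}N\Big(k+\sum_{j>k}\min\{1,\lambda_j/\lambda\}+\log\frac1\delta\Big).$$
No sup-norm of an eigenfunction appears, and the bound remains informative for $k$ up to a constant fraction of $N$. Taking $k=\lceil N^{p/(\beta+p)}\rceil$ and $\lambda=k^{-1/p}$ gives (6) for every $\beta>0$.

### 6.3. $\mathcal F$-conditioning with random or learned features

Let $\mathcal F$ be independent of the sample. It may consist of random features, as in soft thresholding, or of empirical eigenfunctions or hidden units computed from a separate part of the data. Theorem 4.1 applies conditionally on $\mathcal F$, with the same constant for every realization. Enlarging $\mathcal F$ can only decrease $\mathcal A(\lambda)$. Injecting $k$ features thus never worsens the guarantee by more than $CM^2k/N$, and any gain in approximation error is kept in full.

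The features may also be chosen from a dictionary of size $s$. The last part of Theorem 4.1, with $Q=\binom sk$, competes with the best $k$ of them. The remainder is $CM^2(k\log(es/k)+d_\lambda+\log(1/\delta))/N$.

## 7. Conclusions and open problems

Arbitrary unpenalized features can be injected into a kernel method at the parametric cost $k/N$, with optimal dependence on the confidence level and no assumption on the features. This takes time polynomial in $1/\delta$. Under Assumption 5.1 it cannot be done in time polynomial in $\log(1/\delta)$.

Our results concern modifications of conditional KRR and do not address its ridgeless limit. The exponent of $1/\delta$ in our running time is very large, and finding its best value is open. It is also open whether the product $k\log(1/\delta)/N$ is the best bound attainable in polynomial time, and whether (3) has an analogue for the logistic loss.

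## Appendix A. Proof of Theorem 3.1

In Appendices A and B we rescale so that $M=1$, and we write $D=k+d_\lambda$. Let $L\ge1$. For independent $u_i\in[0,1]$, the inequality $e^u\le1+2u$ and Markov's inequality give
$$\mathbb P\Big(\sum_iu_i>2\sum_i\mathbb Eu_i+L\Big)\le e^{-L}.\tag{7}$$

### A.1. Leave-one-out inequalities

Let $r$ be the number of eigenvalues $\lambda_j>\lambda$. Let $e_1,\dots,e_r\in\mathcal H_K$ be corresponding orthonormal eigenvectors of the operator $\mathbb E\,K(X,\cdot)\otimes K(X,\cdot)$. The kernel $K'(x,x')=K(x,x')-\sum_{j\le r}e_j(x)e_j(x')$ is positive definite, and $\mathbb EK'(X,X)=\sum_{j>r}\lambda_j$. Put $\kappa(x)=\min\{1,K'(x,x)/\rho\}$. Since $\rho=n\lambda$,
$$k+r+n\,\mathbb E\kappa(X)\le D.\tag{8}$$

For points $x_1,\dots,x_t$, let $H$ map $y\in\mathbb R^t$ to the fitted values of the problem
$$\min_{g\in\mathcal H}\ \sum_i(g(x_i)-y_i)^2+\rho\|g\|_{\mathcal H}^2.\tag{9}$$

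**Lemma A.1.** *$H$ is a symmetric matrix with $0\preceq H\preceq I$, and the value of (9) is $y^\top(I-H)y$. Moreover,*
$$\sum_jH_{ij}^2\le H_{ii},\qquad\operatorname{tr}H\le k+r+\sum_i\kappa(x_i).$$

*Proof.* Let $\mathbf K$ be the Gram matrix and $G=\rho(\mathbf K+\rho I)^{-1}$. Fix the vector $u$ of values of the $\mathcal F$-part of $g$. Minimizing over the penalized part gives the residual $G(y-u)$ and the value $(y-u)^\top G(y-u)$. Minimizing next over $u$ gives
$$I-H=G^{1/2}(I-\Pi)G^{1/2},$$
together with the stated value. Here $\Pi$ is the orthogonal projection onto the space of all vectors $G^{1/2}u$, which has dimension at most $k$. Thus $0\preceq H\preceq I$, and $H^2\preceq H$ gives the bound on the rows. Since $I-G\preceq I$ and $I-G\preceq\mathbf K/\rho$,
$$\operatorname{tr}H\le k+\operatorname{tr}(I-G)\le k+\sum_i\min\{1,K(x_i,x_i)/\rho\}.$$
Now replace $(\mathcal F,K)$ by $(\mathcal F+\operatorname{span}(e_1,\dots,e_r),K')$. This does not increase the seminorm or the value of (9), so it does not decrease $\operatorname{tr}H$. The last display, applied to the new pair, proves the trace bound. ∎

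If point $i$ is held out, the prediction of Section 3 at $x_i$ is $(Hy)_i-H_{ii}y_i$.

**Lemma A.2.** *Let $y\in[-1,1]^t$ and $g_i=[(Hy)_i-H_{ii}y_i]$. For every $f\in\mathcal H$,*
$$\sum_i\Big((g_i-y_i)^2-(f(x_i)-y_i)^2+\tfrac14(g_i-f(x_i))^2\Big)\le5\operatorname{tr}H+\rho\|f\|_{\mathcal H}^2.$$

*Proof.* Write $\hat y=Hy$ and $\mathbf f=(f(x_i))_i$. Expanding the quadratic objective (9) around its minimizer gives
$$\|\hat y-y\|^2+\|\hat y-\mathbf f\|^2\le\|\mathbf f-y\|^2+\rho\|f\|_{\mathcal H}^2.$$
Let $c_i=[\hat y_i]$. Since $|y_i|\le1$, we have $(\hat y_i-y_i)^2\ge(c_i-y_i)^2+(\hat y_i-c_i)^2$. Therefore
$$(\hat y_i-y_i)^2+(\hat y_i-\mathbf f_i)^2\ge(c_i-y_i)^2+\tfrac12(c_i-\mathbf f_i)^2.$$
Finally, $|g_i-c_i|\le H_{ii}\le1$, so
$$(g_i-y_i)^2\le(c_i-y_i)^2+4H_{ii},\qquad\tfrac14(g_i-\mathbf f_i)^2\le\tfrac12(c_i-\mathbf f_i)^2+\tfrac12H_{ii}.$$
Summing over $i$ proves the claim. ∎

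### A.2. From leave-one-out errors to test errors

Let $Z_i=(X_i,y_i)$, $i\le2n$, be independent with a common law $P'$. Write $\mathbb E'$ for integration over a fresh point with this law. Let $\mathbb E_S$ and $\mathbb E_T$ denote the averages over all subsets of $\{1,\dots,2n\}$ of sizes $n$ and $n+1$.

**Lemma A.3.** *For each $n$-subset $S$, let $\ell_S$ be a function with $|\ell_S|\le1$ that is determined by $(Z_i)_{i\in S}$. With probability at least $1-e^{-L}$,*
$$\mathbb E_S\mathbb E'\big(\ell_S-\tfrac34\ell_S^2\big)\le\mathbb E_T\frac1{n+1}\sum_{i\in T}\ell_{T\setminus i}(Z_i)+\frac Ln.$$
*If $\ell_S\ge0$, the left side is at least $\frac14\mathbb E_S\mathbb E'\ell_S$.*

*Proof.* Put $W_S=n\mathbb E'(\ell_S-\frac34\ell_S^2)-\sum_{i\notin S}\ell_S(Z_i)$. We have $e^{-u}\le1-u+\frac34u^2$ on $[-1,1]$. Conditioning on the points in $S$ therefore gives $\mathbb Ee^{W_S}\le1$. By Jensen's inequality, $\mathbb E\exp(\mathbb E_SW_S)\le1$. Hence $\mathbb E_SW_S\le L$ with probability at least $1-e^{-L}$.

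If $S$ is uniform and $i$ is uniform outside $S$, then $T=S\cup\{i\}$ is uniform and $i$ is uniform in $T$. Dividing by $n$ gives the claim. ∎

Put $g_S=[p_S]$. Let $h_S(x)$ be the diagonal entry at $x$ of the matrix $H$ built from $(X_i)_{i\in S}$ and $x$. Put $D'=k+r+n\mathbb E'\kappa$. Lemma A.1 and (7) show that, with probability at least $1-e^{-L}$, the matrices $H_T$ of all $(n+1)$-subsets satisfy
$$\max_T\operatorname{tr}H_T\le4D'+L.\tag{10}$$

**Lemma A.4.** *Let $f\in\mathcal H$, and suppose that $|y|\le1$ and $(|f(X)|-1)_+^2\le B$ almost surely under $P'$. With probability at least $1-3e^{-L}$,*
$$\mathbb E_S\mathbb E'\Big((g_S-y)^2-(f-y)^2+\tfrac18(g_S-f)^2\Big)\le\lambda\|f\|_{\mathcal H}^2+C\frac{D'+L}n+\frac{300BL}n,\tag{11}$$
$$\mathbb E_S\mathbb E'h_S\le C\frac{D'+L}n.\tag{12}$$

*Proof.* Let $w=g_S-f$ and
$$\Delta_S=(g_S-y)^2-(f-y)^2+\tfrac14w^2=2w(g_S-y)-\tfrac34w^2.$$
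We have $|w|\le2+\sqrt B$, and so $|\Delta_S|\le(6+\sqrt B)|w|$. With $\tau=37(1+B)\ge(6+\sqrt B)^2$, this gives $|\Delta_S|\le\tau$ and $\Delta_S^2\le\tau w^2$. Lemma A.3, applied to $\ell_S=\Delta_S/(8\tau)$, yields
$$\mathbb E_S\mathbb E'\big(\Delta_S-\tfrac18w^2\big)\le\mathbb E_T\frac1{n+1}\sum_{i\in T}\Delta_{T\setminus i}(Z_i)+\frac{8\tau L}n.$$
By Lemma A.2 and (10), each sum on the right is at most $5(4D'+L)+n\lambda\|f\|_{\mathcal H}^2$. This proves (11).

For (12), apply Lemma A.3 to $\ell_S=h_S\in[0,1]$. The sum over $T$ is then $\operatorname{tr}H_T$. ∎

### A.3. Final steps of the proof

Fix a pool and any labels on it. Convexity, followed by Hoeffding's inequality for $n^2$ independent variables in $[0,4]$, shows that
$$\|\bar f-m\|_P^2\le\frac1{n^2}\sum_b\|g_{S_b}-m\|_P^2\le\mathbb E_S\|g_S-m\|_P^2+\frac{3L}n\tag{13}$$
with probability at least $1-e^{-L}$ over the subsets $S_b$. Take $L=\log(4/\delta)$, and let $P'$ be the law of $(X,Y)$. Then $D'\le D$ by (8).

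Part (a) follows from (11) with $B=\|f\|_\infty^2$, from (13), and from the identity
$$\mathbb E'\big((g-Y)^2-(f-Y)^2\big)=\|g-m\|_P^2-\|f-m\|_P^2.$$

For part (b), fix $T$. Let $H=H_T$, let $\Lambda$ be its diagonal part, and put $\mathbf m=(m(X_i))_{i\in T}$. Before clipping, the leave-one-out predictions differ from $\mathbf m$ by
$$-(I-H)\mathbf m-\Lambda\mathbf m+\sigma(H-\Lambda)\varepsilon.$$
By Lemma A.1, $\|(I-H)\mathbf m\|^2\le\rho\|m\|_{\mathcal H}^2$ and $\|\Lambda\mathbf m\|^2\le\operatorname{tr}H$. Also $\|H-\Lambda\|\le1$ and $\|H-\Lambda\|_{\rm HS}^2\le\operatorname{tr}H$. The Gaussian integral therefore satisfies
$$\mathbb E_\varepsilon\exp\big(\tfrac14\|(H-\Lambda)\varepsilon\|^2\big)\le\exp\big(\tfrac12\operatorname{tr}H\big).$$
By Jensen's and Markov's inequalities, $\mathbb E_T\|(H-\Lambda)\varepsilon\|^2\le2\max_T\operatorname{tr}H_T+4L$ with probability at least $1-e^{-L}$. Clipping does not increase the distance to $\mathbf m$. Lemma A.3 with $\ell_S=(g_S-m)^2/4$, together with (10) and (13), now proves (b). ∎

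## Appendix B. Proof of Theorem 4.1

### B.1. Randomized labels

The following lemma says that, for any fixed quadratic criterion, a random relabeling removes the effect of heavy-tailed noise with probability $e^{-O(L)}$. Products of vectors are taken coordinatewise.

**Lemma B.1.** *Let $Y\in\mathbb R^t$ have independent coordinates, mean $\mathbf m$, and $\mathbb EY_i^2\le1$. Let $A$ be a linear map from $\mathbb R^t$ to a Hilbert space, and let $b\in\mathbb R^t$. With $\eta,\gamma$ as in Section 4, put $z=\eta Y+\gamma-\mathbf m$. Then, with probability at least $1-2e^{-L}$ over $Y$,*
$$\mathbb P_{\eta,\gamma}\big(\langle b,z\rangle\le0\ \text{ and }\ \|Az\|\le C\|A\|_{\rm HS}\big)\ge e^{-CL}.$$

*Proof.* Normalize so that each of $\|A\|_{\rm HS}$ and $\|b\|$ is zero or one. Put
$$\Gamma=A^*A+bb^\top,\qquad W=(L\Gamma)^{1/2}(I+L\Gamma)^{-1/2}.$$
Then $\operatorname{tr}\Gamma\le2$ and $0\preceq W\preceq I$. The columns $w_i$ of $W$ satisfy $\sum_i\|w_i\|^2\le2L$.

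*Step 1: truncation.* Let $\mathcal I=\{i:\|w_i\||Y_i|>1\}$ and $\tilde Y_i=Y_i\mathbf 1\{i\notin\mathcal I\}$. Apply (7) to the variables $\min\{1,\|w_i\|^2Y_i^2\}$. With probability at least $1-e^{-L}$,
$$|\mathcal I|+\sum_i\|w_i\|^2\tilde Y_i^2\le5L.\tag{14}$$
We also have $|\mathbb E\tilde Y_i|\le1$ and $|\mathbf m_i-\mathbb E\tilde Y_i|\le\|w_i\|\,\mathbb EY_i^2$. Hence $\|\mathbf m-\mathbb E\tilde Y\|^2\le2L$.

*Step 2: removing total weight $O(L)$.* Put $\xi=\tilde Y-\mathbb E\tilde Y$ and
$$Z=\sup_{\|\theta\|\le\sqrt L}\ \sum_i\big[\xi_i\langle w_i,\theta\rangle\big],$$
where the brackets denote clipping to $[-1,1]$. For each such $\theta$,
$$\sum_i\mathbb E\,\xi_i^2\langle w_i,\theta\rangle^2\le\|W\theta\|^2\le L.$$
Since $\xi_i$ is centered and $|[u]-u|\le u^2$, the means of the summands of $Z$ add up to at most $L$. So do their variances.

Let $Z_0$ be the supremum of the centered sums, so that $Z\le Z_0+L$. Symmetrization and contraction, with independent signs $\epsilon_i$, give
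$$\mathbb EZ_0\le2\sqrt L\ \mathbb E\Big\|\sum_i\epsilon_i\xi_iw_i\Big\|\le2\sqrt2\,L.$$
We use Talagrand's inequality in the form of Klein and Rio (2005). For a supremum $Z_0$ of sums of independent centered terms bounded by $2$, with the variance of each sum at most $\upsilon$, it gives $Z_0\le2\mathbb EZ_0+C(\sqrt{\upsilon L}+L)$ with probability at least $1-e^{-L}$. Thus $Z\le CL$ with this probability.

Fix $Y$ for which this bound and (14) hold. The function $\sum_i\big((1-\alpha_i)\xi_i\langle w_i,\theta\rangle+\alpha_i\big)$ is affine in each of $\alpha$ and $\theta$. The minimax theorem gives
$$\min_{\alpha\in[0,1]^t}\Big\{\sqrt L\,\big\|W((1-\alpha)\xi)\big\|+\sum_i\alpha_i\Big\}=\max_{\|\theta\|\le\sqrt L}\sum_i\min\{\xi_i\langle w_i,\theta\rangle,1\}\le Z.$$
Hence there is $\alpha\in[0,1]^t$ with $\sum_i\alpha_i\le CL$ and $\|W((1-\alpha)\xi)\|\le C\sqrt L$.

*Step 3: the multipliers.* Let $\mathbb Q$ be the product law under which $\eta_i=0$ for $i\in\mathcal I$, and $\eta_i=2$ with probability $(1-\alpha_i)/2$ for $i\notin\mathcal I$. Its density with respect to the uniform law on $\{0,2\}^t$ is at most
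$$2^{|\mathcal I|}\prod_i(1+\alpha_i)\le e^{CL}.$$
Put $\zeta=\eta Y-\mathbf m$. Then
$$\mathbb E_{\mathbb Q}\zeta=(1-\alpha)\xi-\alpha\,\mathbb E\tilde Y+(\mathbb E\tilde Y-\mathbf m).$$
Steps 1 and 2 give $\|W\mathbb E_{\mathbb Q}\zeta\|\le C\sqrt L$. By (14), $\mathbb E_{\mathbb Q}\|W(\zeta-\mathbb E_{\mathbb Q}\zeta)\|^2\le5L$. So, for an absolute constant $C_2$, the event
$$\|W\zeta\|\le C_2\sqrt L\tag{15}$$
has $\mathbb Q$-probability at least $1/2$. By the density bound, it has probability at least $e^{-CL}$ under the uniform law.

*Step 4: the Gaussian term.* Fix $\eta$ satisfying (15). Write $\zeta=u+e$ with $u=W^2\zeta$ and $e=(I+L\Gamma)^{-1}\zeta$. Then
$$\|u\|\le C_2\sqrt L,\qquad\|\Gamma^{1/2}e\|\le\|W\zeta\|/\sqrt L\le C_2.$$
The symmetric set $E=\{x:\|\Gamma^{1/2}x\|\le2\}$ has standard Gaussian measure at least $1/2$, by Markov's inequality. Put $a=u+(C_2+2)b$. By the symmetry of $E$,
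$$\mathbb P(\gamma+a\in E)=e^{-\|a\|^2/2}\,\mathbb E\big(\mathbf 1_E(\gamma)\cosh\langle a,\gamma\rangle\big)\ge\tfrac12e^{-\|a\|^2/2}\ge e^{-CL}.$$
On this event $z=z'-(C_2+2)b$, where $z'=e+\gamma+a$ satisfies $\|\Gamma^{1/2}z'\|\le C_2+2$. By the definition of $\Gamma$, both $|\langle b,z'\rangle|$ and $\|Az'\|$ are at most $C_2+2$. It follows that $\langle b,z\rangle\le0$ and $\|Az\|\le2(C_2+2)\|A\|_{\rm HS}$. ∎

### B.2. Selection

Let $\mathcal G$ be a finite set of functions with values in $[-1,1]$, and put $\mathcal U=\{(g+g')/2:g,g'\in\mathcal G\}$. For $u\in\mathcal U$ and $g\in\mathcal G$ define
$$T_{u,g}=(u(X)-Y)^2-(g(X)-Y)^2+\tfrac1{27}(u(X)-g(X))^2.$$
From $n$ observations independent of $\mathcal G$, form $\ell=\lceil8(L+3\log|\mathcal G|)\rceil$ disjoint blocks of size $\lfloor n/\ell\rfloor$. Let $\hat T_{u,g}$ be the median of the block averages of $T_{u,g}$, and select
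$$\hat f\in\arg\min_{u\in\mathcal U}\max_{g\in\mathcal G}\hat T_{u,g}.$$
If $\ell>n$, select any element of $\mathcal U$; the next bound is then trivial.

**Lemma B.2.** *With probability at least $1-e^{-L}$,*
$$\|\hat f-m\|_P^2\le\min_{g\in\mathcal G}\|g-m\|_P^2+C\ell/n.$$

*Proof.* Write $R(u)=\|u-m\|_P^2$. We have $T_{u,g}=(u-g)\big(u+g-2Y+\frac{u-g}{27}\big)$, and so $\mathbb ET_{u,g}^2\le17\|u-g\|_P^2$.

Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. With probability at least $1-e^{-\ell/8}$,
$$|\hat T_{u,g}-\mathbb ET_{u,g}|\le C\|u-g\|_P\sqrt{\ell/n}\le\tfrac1{27}\|u-g\|_P^2+C\ell/n.$$
There are at most $|\mathcal G|^3$ pairs. Hence, with probability at least $1-e^{-L}$, all of them satisfy
$$R(u)-R(g)-C\ell/n\le\hat T_{u,g}\le R(u)-R(g)+\tfrac2{27}\|u-g\|_P^2+C\ell/n.\tag{16}$$

Let $g_0$ minimize $R$ over $\mathcal G$. Among the $g\in\mathcal G$ with $R(g)\le R(g_0)+\frac16\|g-g_0\|_P^2$, let $g_1$ be farthest from $g_0$, at distance $s_1$. The midpoint $u_0=(g_0+g_1)/2$ satisfies
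$$R(u_0)=\tfrac12R(g_0)+\tfrac12R(g_1)-\tfrac14s_1^2\le R(g_0)-\tfrac16s_1^2.$$
Let $g\in\mathcal G$ be at distance $s$ from $g_0$. We always have $R(g)\ge R(g_0)$, and if $s>s_1$ then $R(g)>R(g_0)+s^2/6$. In either case
$$R(u_0)-R(g)\le-\tfrac16\max\{s,s_1\}^2\le-\tfrac2{27}\|u_0-g\|_P^2,$$
because $\|u_0-g\|_P\le\frac32\max\{s,s_1\}$. By (16), $\max_g\hat T_{u_0,g}\le C\ell/n$. Therefore $\hat T_{\hat f,g_0}\le C\ell/n$, and the left inequality of (16) finishes the proof. ∎

### B.3. Final steps of the proof

If $L>c_0n$, then (2) holds because $\|m\|_P\le1$. Assume that $L\le c_0n$. Fix $f\in\mathcal H$ whose penalized error is within $1/N$ of $\mathcal A(\lambda)$. In particular $\|f\|_P<\infty$.

*A pool without outliers.* Put
$$V=(|f|-1)_+,\qquad\nu=\mathbb EV(X)^2,\qquad B=\frac{n\nu}{2400L},\qquad\mathcal B=\{x:V(x)^2>B\}.$$
By Markov's inequality, $P(\mathcal B)\le2400L/n\le1/2$. This also holds when $\nu=0$.

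Let $O=\{i\le4n:X_i\in\mathcal B\}$. By (7), $|O|\le20000L\le n$ with probability at least $1-e^{-L}$. A random pool then avoids $O$ with probability
$$\prod_{j=0}^{|O|-1}\frac{2n-j}{4n-j}\ge3^{-|O|}.$$
If $C_0$ is large enough, one of the $J$ pools avoids $O$, except with probability $e^{-L}$.

Consider the first such pool. Its choice depends only on $O$ and on the random index sets. Conditionally on these, its inputs are therefore independent with law $P(\cdot\mid\mathcal B^c)$. No union bound over the pools is needed.

*Noiseless labels.* For a label vector $y\in\mathbb R^{2n}$ on this pool, write $p_{S,y}$ for the predictor of Section 3, and define
$$\Phi(y)=\mathbb E_S\big\|[p_{S,y}]-m\big\|_P^2.$$
Let $\mathbf m$ be the vector of values of $m$ on the pool, and put $g_S=[p_{S,\mathbf m}]$. Apply Lemma A.4 with $P'$ the law of $(X,m(X))$ given $X\notin\mathcal B$. Here $D'\le2D$ by (8), and $300BL/n=\nu/8$.

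We have $|g_S-f|\ge V$ everywhere. Multiplying (11) by $P(\mathcal B^c)\le1$ thus gives
$$\mathbb E_S\int_{\mathcal B^c}\big((g_S-m)^2-(f-m)^2\big)\,dP\le\lambda\|f\|_{\mathcal H}^2+C\frac{D+L}n+\frac\nu8-\frac18\int_{\mathcal B^c}V^2\,dP.$$
On $\mathcal B$ the same integrand is at most $4-V^2$, because $|f-m|\ge V$. When the two regions are added, the terms containing $\nu$ and $V$ have a nonpositive sum. We use $P(\mathcal B)\le CL/n$ here, and again together with (12) and $h_S\le1$. With probability at least $1-3e^{-L}$,
$$\Phi(\mathbf m)\le\mathcal A(\lambda)+C\frac{D+L}n,\qquad\mathbb E_S\int h_S\,dP\le C\frac{D+L}n.\tag{17}$$

*Noisy labels.* Condition on all inputs and all pools. Define a linear map $A$ by $(Ay)(S,x)=p_{S,y}(x)$. Its values lie in the $L_2$ space of the uniform law of $S$ times $P$. The row bound of Lemma A.1 and (17) give
$$\|A\|_{\rm HS}^2\le\mathbb E_S\int h_S\,dP\le C(D+L)/n.$$

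For $|\mu|\le1$, the function $p\mapsto([p]-\mu)^2-p^2$ is concave. Indeed, it is continuous, and its derivative is $-2\mu$ on $(-1,1)$ and $-2p$ for $|p|>1$. Hence, for all real $p$ and $s$,
$$([p+s]-\mu)^2\le([p]-\mu)^2+2(p-\mu)\mathbf 1\{|p|\le1\}\,s+s^2.$$
Integrate this with $p=A\mathbf m$, $s=Az$ and $\mu=m(x)$. We obtain a vector $b$, depending only on the inputs of the pool, such that
$$\Phi(\mathbf m+z)\le\Phi(\mathbf m)+\langle b,z\rangle+\|Az\|^2\qquad\text{for all }z\in\mathbb R^{2n}.$$

Under our conditioning the labels $Y_i$ are independent, with means $m(X_i)$ and second moments at most one. So Lemma B.1 applies, and its conclusion fails with probability at most $2e^{-L}$. If $C_0$ is large enough, then, except with further probability $e^{-L}$, one of the $J$ label vectors drawn for this pool satisfies
$$\Phi(y)\le\Phi(\mathbf m)+C\|A\|_{\rm HS}^2\le\mathcal A(\lambda)+C(D+L)/n.$$
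Apply (13) to the first such vector. Except with probability $e^{-L}$, its bagged predictor has squared error at most $\mathcal A(\lambda)+C(D+L)/n$.

*Conclusion.* The candidates take values in $[-1,1]$ and are independent of the observations used in Step 3. The logarithm of their number is at most $CL$. Lemma B.2 therefore gives (2). The failure probabilities add up to at most $10e^{-L}=\delta$.

With $Q$ triples, apply the argument above only to the triple that minimizes the right side of (2). The larger list of candidates adds $C\log Q/n$ in Lemma B.2.

There are $J^2=\delta^{-O(1)}$ candidates. Evaluating one of them at a point requires solving $n^2$ linear systems of size $O(n+k)$. Step 3 compares at most $J^6$ pairs on $n$ points. This gives the stated running time. ∎

## Appendix C. Proof of Theorem 5.2

Suppose that such a learner exists. We construct a distinguisher for every sufficiently large constant $q$. The idea is that a very small failure probability forces the learner to succeed also on samples from a different distribution.

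*The features.* Given a sample $(I,y)$, draw independent uniform signs $\sigma_j$ for $j\in I$. Let $x\in\{0,\pm1\}^v$ have entries $\sigma_j$ on $I$ and zeros elsewhere, and put $Y=y\prod_{j\in I}\sigma_j$.

If the original labels are uniformly random, then $Y$ is uniform and independent of $x$. Otherwise, let $\mathbb Q_s$ be the law of $(x,Y)$ for the secret $s$. Under $\mathbb Q_s$, the variable $Z=\langle s,x\rangle$ is a sum of $q$ independent uniform signs, and
$$m(x)=\mathbb E[Y\mid x]=\tfrac12(-1)^{(q-Z)/2}.$$
Put $d=\lceil q^{3/5}\rceil$. As the features we give the learner all monomials in $x$ of degree at most $d$. They are integers, and their number is $k\le(v+1)^d$.

Call $x$ *typical* if $|Z|\le d$. By Hoeffding's inequality, $x$ is atypical with probability at most
$$\epsilon=2\exp(-q^{1/5}/2).$$
There are at most $d+1$ integers $z\equiv q\pmod2$ with $|z|\le d$. Let $\pi$ be the Lagrange polynomial that equals $\frac12(-1)^{(q-z)/2}$ at these points. For $|z|\le q$, each linear factor in Lagrange's formula has absolute value at most $q$. Thus $|\pi(z)|\le U/2$, where $U=(d+1)q^d$.

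The function $f(x)=\pi(\langle s,x\rangle)$ is linear in the features. It equals $m$ at typical points, and $|f-m|\le U$ at all points of the support.

*A distribution on which $f$ is accurate.* Define $\mathbb P_s$ by
$$\frac{d\mathbb P_s}{d\mathbb Q_s}=\frac1{c_s}\big(\mathbf 1\{x\text{ typical}\}+U^{-2}\,\mathbf 1\{x\text{ atypical}\}\big),$$
where $c_s\in[1/2,1]$ is the normalizing constant. The density depends only on $x$, so the regression function is still $m$. Moreover $\|f-m\|_{\mathbb P_s}^2\le2\epsilon$.

Run the learner with $N=v\lceil k^a\rceil$ and with $\delta$ a power of two such that
$$\tfrac1{400}U^{-200\epsilon N}\le\delta\le\tfrac1{100}U^{-200\epsilon N}.$$
Under $\mathbb P_s$, the right side of (4) is at most
$$2C_1\epsilon+C_1\big(200\,\epsilon\log U+7/v\big)^b.$$
Since $\epsilon\log U\to0$ as $q\to\infty$, this is below $1/100$ for all large $q$ and $v$. On a sample from $\mathbb P_s$, the event $\|\hat f-m\|_{\mathbb P_s}^2>1/100$ therefore has probability at most $\delta$.

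*Change of measure.* The sample we actually have comes from $\mathbb Q_s$. By Markov's inequality, with probability at least $0.99$ it contains at most $100\epsilon N$ atypical points. On such samples
$$\frac{d\mathbb Q_s^N}{d\mathbb P_s^N}\le U^{200\epsilon N}\le\frac1{100\,\delta}.$$
The same bound holds when the learner's independent random bits are included. Hence, on a sample from $\mathbb Q_s$, we have $\|\hat f-m\|_{\mathbb P_s}^2\le1/100$ with probability at least $0.98$.

Let $g$ be $\hat f$ clipped to $[-1,1]$. At typical points $d\mathbb Q_s/d\mathbb P_s\le1$. On the event just described, $\|g-m\|_{\mathbb Q_s}^2\le1/100+4\epsilon\le1/16$, and so
$$\mathbb E_{\mathbb Q_s}\,g(x)Y\ge\tfrac14-\tfrac12\|g-m\|_{\mathbb Q_s}\ge\tfrac18.$$
When the labels are uniformly random, this correlation is zero for every $g$.

*The distinguisher.* Estimate the correlation on $v$ fresh samples, and accept if the estimate exceeds $1/16$. By Hoeffding's inequality, the advantage exceeds $0.9$ for large $v$.

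For large $q$ we have $ad+2\le q^{2/3}$, so the number of samples $N+v$ is at most $v^{q^{2/3}}$ for large $v$. For fixed $q$, the quantities $N$, $k$ and $\log(1/\delta)$ are polynomial in $v$, and hence so is the running time. This contradicts Assumption 5.1. ∎
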